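\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\diag}{\operatorname{diag}}

\title{Selective Attention through Log-Odds:\\ A Short Proof with Corrected Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selective Self-Attention (SSA) gives each query its own softmax temperature. The main theorem of Zhang et al.\ (NeurIPS 2024) compares the weight norms that standard attention and SSA need to express a two-token attention map. We give a short proof based on the log-odds of the two rows. The lower bound for standard attention is one application of Cauchy--Schwarz, and it improves by a factor $\sqrt2$. The upper bound for SSA comes from an explicit rank-one matrix. It holds as published for all parameters with vector temperatures, and for all correlations $|\rho|\ge1/\sqrt2$ with scalar temperatures. For scalar temperatures and arbitrary $\rho$, the published upper bound is false. We prove it with an extra factor $\sqrt2$ and show that this factor is optimal. The claimed ratio between the two bounds therefore holds in full. The same method proves a corrected form of the companion result on positional temperature.
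\end{abstract}

\section{Introduction}

An attention head \cite{vaswani} scores all queries with one matrix $W$, so it needs large weights to treat two similar tokens very differently. Zhang, Chang, Li, Roy-Chowdhury, Chen and Oymak \cite{ssa} introduced SSA to ease this constraint, and measured the gain on the following problem.

Let $e_1,e_2\in\R^d$ be unit vectors with correlation $\rho=e_1^\top e_2\in(-1,1)$. Fix $0<\gamma<1$ and $0<\eps\le\frac12\min(\gamma,1-\gamma)$. The task is to approximate the attention map
$P_\star=\left[\begin{smallmatrix}1-\gamma&\gamma\\0&1\end{smallmatrix}\right]$
within $\eps$ in each entry. Throughout, we write
\[
\Delta=e_2-e_1,\quad \delta=\|\Delta\|,\quad s=\sqrt{1-\rho^2},\quad
g=\log\frac{\gamma}{1-\gamma},\quad \Gamma=|g|,\quad \Lambda=\log\frac1\eps .
\]
Vector norms are Euclidean and matrix norms are operator norms. The main theorem of \cite{ssa}, Proposition~1 there, asserts that standard attention needs weights of norm at least $A$, while SSA succeeds with temperature-scaled weights of norm at most $B$, where
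\begin{equation}\label{eq:AB}
A=\frac{\log\frac1{4\eps}-\Gamma}{\sqrt2\,\delta s},\qquad
B=\frac1\delta\max\Big(\Lambda,\frac\Gamma s\Big).
\end{equation}
The large factor $1/s$ multiplies $\log(1/\eps)$ in $A$, but not in $B$.

Our proof rests on the fact that the standard head sees $W$ only through the vector $W\Delta$. For the lower bound, we take its inner product with $e_2-\rho e_1$. For the upper bound, we prescribe this vector and read off the temperatures. This gives the following results.

\begin{itemize}
\item \textbf{A short proof.} Standard attention needs norm $\sqrt2A$. SSA achieves $B$ with vector temperatures. With scalar temperatures it achieves $B$ when $\rho^2\ge1/2$, and $\sqrt2B$ always (Proposition~\ref{prop:main}). The whole proof is Appendix~\ref{app:main}, and it uses no auxiliary lemma.
\item \textbf{A necessary correction.} Scalar temperatures, the setting intended in \cite{ssa}, cannot always achieve $B$. We find their exact optimum and show that the factor $\sqrt2$ cannot be lowered (Proposition~\ref{prop:exact}).
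\item \textbf{Positional temperature.} Log-odds also handle the second proposition of \cite{ssa}. Its lower bound requires a separation between the tokens, which the published statement omits (Proposition~\ref{prop:pos}).
\end{itemize}

\section{Related Work}

\noindent\textbf{Selective attention:} The closest work is \cite{ssa}, from which we take both problems. Its argument for the lower bound $A$ passes through the assertion that the logit matrix has norm at least $1/(4\eps)-\Gamma$. This fails for small $\eps$, since logits of order $\log(1/\eps)$ suffice. Its argument for the upper bound $B$ restates the bound without giving weights or temperatures. We know of no other proof. Two of our ingredients do originate in \cite{ssa}: Lemma~1 there subtracts nearby queries to bound $\|W\|$, and the proof of Proposition~2 there computes the odds between two tokens.

\smallskip
\noindent\textbf{Sharpness and weight norms:} Veli\v{c}kovi\'c et al.\ \cite[Proposition 3.1]{velickovic} bound the spread of the logits of one query by the singular values of the weights. Our lower bound applies the same kind of estimate to a combination of two queries. Norm minimization under constraints on key differences, and its low-rank solutions, are familiar from the max-margin theory of Tarzanagh et al.\ \cite{svm}.

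\smallskip
\noindent\textbf{Temperature scaling:} Length-dependent temperatures are used in YaRN \cite{yarn} and analyzed by Chen et al.\ \cite{chen}. Pemmasani Prabakaran et al.\ \cite{tsa} prove a different limitation of scalar temperature, a trade-off between suppressing irrelevant keys and covering relevant ones. Our proofs invoke none of these results.

\section{Methodology: Reduction to Log-Odds}

We use the query part of the SSA layer \cite[Definition 1]{ssa}, with the usual factor $1/\sqrt d$ absorbed into the weights.

\begin{definition}[Query-selective head]
A head consists of $W_q,W_k\in\R^{d\times d}$ and (inverse) temperatures $\tau_1,\tau_2\in\R^d$. Put $W=W_qW_k^\top$. The effective weight of query $e_i$ is $W_i=W_q\diag(\tau_i)W_k^\top$, and row $i$ of the attention map is
\[
(1-p_i,\;p_i)=\operatorname{softmax}\big(e_i^\top W_ie_1,\;e_i^\top W_ie_2\big).
\]
The head is \emph{accurate} if $|p_1-\gamma|\le\eps$ and $1-p_2\le\eps$. Its \emph{cost} is $\max_i\|W_i\|$.
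\end{definition}

A \emph{scalar} head has constant vectors $\tau_i$, which we identify with real numbers. Then $W_i=\tau_iW$ and the cost is $\max_i|\tau_i|\,\|W\|$.\footnote{The bound in \cite{ssa} is printed as $\tau(e_{1,2})\cdot\|W\|\le B$. We read it with an absolute value. Otherwise it would hold trivially, by negating any accurate standard $W$ and taking both temperatures to be $-1$.} A \emph{standard} head has $\tau_1=\tau_2=1$. Temperatures may be negative, as \cite[Section 3]{ssa} explicitly allows.

Dividing the two entries of a row gives the identity on which the proof is built:
\begin{equation}\label{eq:odds}
z_i:=\log\frac{p_i}{1-p_i}=e_i^\top W_i\Delta .
\end{equation}
Any head with $(z_1,z_2)=(g,\Lambda)$ is accurate, because then $p_1=\gamma$ and $1-p_2=\eps/(1+\eps)$. The assumption on $\eps$ also gives $\eps\le1/4$ and $\Gamma<\log\frac{1-\eps}{\eps}<\Lambda$.

\section{Theoretical Consequences for Selective Attention}

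\subsection{The norm saved by query temperature}

We begin with the main result, with $A$ and $B$ as in \eqref{eq:AB}.

\begin{proposition}\label{prop:main}
Let $|\rho|<1$ and $0<\eps\le\frac12\min(\gamma,1-\gamma)$.
\begin{enumerate}
\item[(a)] Every accurate standard head has $\|W\|\ge\sqrt2A$, and hence $\|W\|\ge A$.
\item[(b)] Some accurate scalar head has cost at most $\sqrt2\Lambda/\delta\le\sqrt2B$. If $\rho^2\ge1/2$ or $\Gamma\le|\rho|\Lambda$, some accurate scalar head has cost at most $B$.
\item[(c)] Some accurate head with vector temperatures has cost $\Lambda/\delta\le B$.
\end{enumerate}
\end{proposition}

The two conditions in (b) cover the regimes that motivate the theorem: similar tokens, and small $\eps$ for fixed $\gamma$ and $\rho\ne0$. The bound $\sqrt2\Lambda/\delta$ also removes the factor $1/s$ altogether.

\smallskip
\noindent\textbf{Scalar heads cannot always achieve $B$.} Take $\rho=0$, $\gamma=1/50$ and $\eps=1/100$. Accuracy forces $|z_1|\ge\log(97/3)>3$ and $z_2\ge\log99>4$. Since $e_1,e_2$ are orthonormal, \eqref{eq:odds} shows that the cost $C$ of an accurate scalar head obeys
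\[
\delta C\ \ge\ \max_i|\tau_i|\cdot\|W\Delta\|\ \ge\ \sqrt{z_1^2+z_2^2}\ >\ 5\ >\ \log100\ =\ \delta B .
\]
The next proposition determines exactly when the published scalar bound holds, and supplies a head in every such case. It is not needed for Proposition~\ref{prop:main}.

\begin{proposition}\label{prop:exact}
Let $\ell_1=\min_{|p-\gamma|\le\eps}\big|\log\frac p{1-p}\big|$, $\ell_2=\log\frac{1-\eps}\eps$ and $t_+=\max(t,0)$. The least cost of an accurate scalar head is
\[
C_\star=\frac1\delta\sqrt{\ell_2^2+\frac{(\ell_1-|\rho|\ell_2)_+^2}{1-\rho^2}},
\]
and it is attained with $W$ of rank one. The supremum of $C_\star/B$ over all parameters is $\sqrt2$.
\end{proposition}

\noindent\textbf{Negative temperatures are needed.} Suppose $\rho\ge0$ and $\gamma+\eps<1/2$. Consider an accurate scalar head with $\tau_1,\tau_2\ge0$, rescaled so that $\max_i\tau_i=1$. Then $e_1^\top W\Delta<0$ and $e_2^\top W\Delta\ge\ell_2$. As $\|e_2-\rho e_1\|=s$, we get $\delta s\|W\|\ge(e_2-\rho e_1)^\top W\Delta\ge\ell_2>\Gamma$. So the cost exceeds $B$ once $\rho$ is close enough to $1$.

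\subsection{The error removed by positional temperature}

\noindent\textbf{Imbalanced sequences:} Let $a,b$ be linearly independent unit vectors, and let $x_1,\dots,x_L\in\{a,b\}$ include both. Let $n_0$ be the length of the shortest prefix containing both. Write $n_a$ for the number of copies of $a$ among the first $n$ tokens, and set $\kappa_n=(n-n_a)/n_a$, with $\kappa_n=\infty$ if $n_a=0$. The causal attention output $\hat y_n$ is the average of $x_1,\dots,x_n$ with weights proportional to $\exp(\tau_nx_n^\top Wx_j)$. For $\alpha\in(0,1)$, the risk is
\[
\Lc(W)=\frac1L\sum_{n=n_0}^L\|\alpha a+(1-\alpha)b-\hat y_n\|^2 .
\]
Proposition~2 of \cite{ssa} asserts that positional temperatures achieve zero risk. It also asserts that $\tau_n\equiv1$ forces $\Lc(W)>1/500$ when $\alpha=1/2$ and
\begin{equation}\label{eq:quad}
1\le\kappa_n\le2\quad(L/4\le n\le L/2),\qquad \kappa_n\ge4\quad(3L/4\le n\le L).
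\end{equation}

\begin{proposition}\label{prop:pos}
The choice $W_\star=\frac{(a+b)(a-b)^\top}{2-2(a^\top b)^2}$ and $\tau_n=\log\kappa_n+\log\frac\alpha{1-\alpha}$ for $n\ge n_0$ has zero risk. In contrast, let $\alpha=1/2$ and $\tau_n\equiv1$, and let $W$ be arbitrary.
\begin{enumerate}
\item[(a)] If there are $r\ge1$ disjoint pairs $(m,n)$ of positions in $[n_0,L]$ with $x_m=x_n=b$ and $\kappa_n\ge\frac52\kappa_m$, then $\Lc(W)>r\|a-b\|^2/(50L)$.
\item[(b)] If \eqref{eq:quad} holds, then $L\in\{6,7,13,19\}$ and $\Lc(W)>\|a-b\|^2/950$. In particular, $\Lc(W)>1/500$ whenever $a^\top b\le0$.
\end{enumerate}
\end{proposition}

The proof in \cite{ssa} uses orthogonality of $a$ and $b$, although the statement assumes only independence. Some separation is necessary. The sequence $(a,b,b,b,b,b)$ satisfies \eqref{eq:quad}, and its risk is at most $\|a-b\|^2/4$, which tends to $0$ as $a\to b$.

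Since \eqref{eq:quad} allows only four lengths, (a) is the useful form for long contexts. For example, take $k$ copies of $a$ followed by $7k$ copies of $b$. The pairs $(k+j,6k+j)$ for $1\le j\le2k$ give $\Lc(W)>\|a-b\|^2/200$ for every $k$.

\section{Conclusions, Limitations, and Future Directions}

In log-odds coordinates, the norm advantage of SSA follows from one inner product and a rank-one construction. The ratio between the two published bounds is valid for all parameters.

\smallskip
\noindent\textbf{Future research.} With $K>2$ tokens, each row has $K-1$ log-odds, and a scalar temperature can only rescale them together. It would be useful to find the analogue of Proposition~\ref{prop:exact} in that setting.

\smallskip
\noindent\textbf{Limitations.} We prove two assertions of \cite{ssa} only in corrected form, because they are false in their stated generality: the scalar bound $B$ for arbitrary $\rho$, and the risk bound $1/500$ for arbitrary independent tokens. Our results concern expressivity and do not address training.

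\begin{thebibliography}{9}
\bibitem{chen} S.~Chen, Z.~Lin, Y.~Polyanskiy, and P.~Rigollet. Critical attention scaling in long-context transformers. \emph{ICLR}, 2026.
\bibitem{householder} A.~S. Householder. Unitary triangularization of a nonsymmetric matrix. \emph{Journal of the ACM}, 5(4):339--342, 1958.
\bibitem{tsa} R.~S. Pemmasani Prabakaran, D.~De Dios Allegue, N.~Shaheen, D.~Holzm\"uller, and M.~Hulsebos. Tabular selective attention. arXiv:2612.02222, 2026.
\bibitem{yarn} B.~Peng, J.~Quesnelle, H.~Fan, and E.~Shippole. YaRN: Efficient context window extension of large language models. \emph{ICLR}, 2024.
\bibitem{svm} D.~A. Tarzanagh, Y.~Li, C.~Thrampoulidis, and S.~Oymak. Transformers as support vector machines. arXiv:2308.16898, 2023.
\bibitem{vaswani} A.~Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.
\bibitem{velickovic} P.~Veli\v{c}kovi\'c, C.~Perivolaropoulos, F.~Barbero, and R.~Pascanu. Softmax is not enough (for sharp size generalisation). \emph{ICML}, 2025. arXiv:2410.01104.
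\bibitem{ssa} X.~Zhang, X.~Chang, M.~Li, A.~Roy-Chowdhury, J.~Chen, and S.~Oymak. Selective attention: Enhancing transformer through principled context control. \emph{NeurIPS}, 2024. arXiv:2411.12892.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

\begin{proof}
(a) Accuracy puts both $p_1/\gamma$ and $(1-p_1)/(1-\gamma)$ in $[\frac12,\frac32]$, so $|z_1|\le\Gamma+\log3$. It also gives $z_2\ge\log\frac{1-\eps}\eps\ge\log\frac3{4\eps}$. Since $\|e_2-\rho e_1\|=s$, Cauchy--Schwarz and \eqref{eq:odds} yield
\[
s\,\|W\|\,\delta\ \ge\ (e_2-\rho e_1)^\top W\Delta\ =\ z_2-\rho z_1\ \ge\ \log\frac1{4\eps}-\Gamma .
\]

(b) For a unit vector $u$, set
\[
W=\frac{u\Delta^\top}{\delta^2},\qquad \tau_1=\frac g{e_1^\top u},\qquad \tau_2=\frac\Lambda{e_2^\top u},
\]
with $0/0=0$. Then $W\Delta=u$, so $(z_1,z_2)=(g,\Lambda)$ and the head is accurate. Its cost is $\max_i|\tau_i|/\delta$. Under either stated condition, take $u=e_2$; the cost is $\max(\Lambda,\Gamma/|\rho|)/\delta\le B$. In general, take $u$ along the longer of $e_2\pm e_1$. Then $|e_i^\top u|=\sqrt{(1+|\rho|)/2}\ge1/\sqrt2$, and since $\Gamma\le\Lambda$ the cost is at most $\sqrt2\Lambda/\delta$.

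(c) Keep $W=e_2\Delta^\top/\delta^2$. The Householder reflection \cite{householder} $R=I-2\Delta\Delta^\top/\delta^2$ sends $e_1$ to $e_2$. Write $R=U\diag(\sigma)U^\top$ with $U$ orthogonal and $\sigma\in\{\pm1\}^d$. Take $W_q=U$, $W_k=W^\top U$, $\tau_1=g\sigma$ and $\tau_2=\Lambda\mathbf 1$. Then $W_1=gRW$ and $W_2=\Lambda W$, so again $(z_1,z_2)=(g,\Lambda)$. The norms $\|W_i\|=\|\tau_i\|_\infty\|W\|$ are $\Gamma/\delta$ and $\Lambda/\delta$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:exact}}

\begin{proof}
We first show that
\begin{equation}\label{eq:min}
\delta C_\star=\min\{\|v\|:\ |e_1^\top v|\ge\ell_1,\ |e_2^\top v|\ge\ell_2\}.
\end{equation}
Rescale an accurate scalar head so that $\max_i|\tau_i|=1$, keeping its effective weights. By \eqref{eq:odds}, $v=W\Delta$ is feasible, and the cost is $\|W\|\ge\|v\|/\delta$. Conversely, given a feasible $v$, take $W=v\Delta^\top/\delta^2$. Temperatures in $[-1,1]$ then suffice to make $z_2=\ell_2$ and to make $p_1$ the minimizer that defines $\ell_1$. This head is accurate and has cost at most $\|v\|/\delta$.

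Write $e_1=\rho e_2+sw$ with $w$ a unit vector orthogonal to $e_2$. Project $v$ onto the span of $e_2,w$ and choose the signs of its two coordinates to maximize $|e_1^\top v|$. Then \eqref{eq:min} amounts to minimizing $x^2+y^2$ subject to
\[
x\ge\ell_2,\qquad y\ge0,\qquad |\rho|x+sy\ge\ell_1 .
\]
The point $(x_0,y_0)=(\ell_2,(\ell_1-|\rho|\ell_2)_+/s)$ is feasible, and it is optimal if $y_0=0$. If $y_0>0$, every feasible point has $s(y-y_0)\ge-|\rho|(x-x_0)$. Using $\ell_1\le\Gamma<\ell_2$, we obtain
\[
x_0(x-x_0)+y_0(y-y_0)\ \ge\ \frac{\ell_2-|\rho|\ell_1}{s^2}\,(x-x_0)\ \ge\ 0 .
\]
Hence $x^2+y^2\ge x_0^2+y_0^2$, which proves the formula.

Proposition~\ref{prop:main}(b) gives $C_\star\le\sqrt2B$. For $\rho=0$ and $\gamma=2\eps\to0$, we have $\delta B=\Lambda$ and $\ell_1/\Lambda,\ \ell_2/\Lambda\to1$, so $C_\star/B\to\sqrt2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pos}}

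\begin{proof}
For $n\ge n_0$, let $q_n$ be the total attention that position $n$ gives to copies of $a$. Then
\begin{equation}\label{eq:pos}
\frac{q_n}{1-q_n}=\frac{\exp\big(\tau_nx_n^\top W(a-b)\big)}{\kappa_n},\qquad
\Lc(W)=\frac{\|a-b\|^2}L\sum_{n=n_0}^L(q_n-\alpha)^2 .
\end{equation}
We have $x^\top W_\star(a-b)=1$ for both $x=a$ and $x=b$. The stated temperatures, which are those of \cite{ssa}, therefore give $q_n=\alpha$ and zero risk.

(a) For one of the pairs, put $u=2q_m-1$ and $v=1-2q_n$. The two positions have the same numerator in \eqref{eq:pos}, so
\[
\frac{(1+u)(1+v)}{(1-u)(1-v)}=\frac{\kappa_n}{\kappa_m}\ge\frac52,
\qquad\text{that is,}\qquad 7(u+v)-3uv\ge3 .
\]
If $u^2+v^2\le2/25$, then $u+v\le2/5$ and $uv\ge-1/25$, so $7(u+v)-3uv\le73/25<3$. This is impossible, so each pair contributes $(u^2+v^2)/4>1/50$ to the sum in \eqref{eq:pos}.

(b) Let $m=\lfloor L/2\rfloor$, which is at least $L/4$, and let $k$ count the copies of $a$ among the first $m$ tokens. Condition \eqref{eq:quad} at positions $m$ and $\lceil3L/4\rceil$ gives $m\le3k$ and $5k\le(3L+3)/4$. Thus $(20k-3)/3\le L\le6k+1$, which leaves
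\[
(k,L)\in\{(1,6),\ (1,7),\ (2,13),\ (3,19)\}.
\]
In each case $m=3k$, so $\kappa_m=2$. Also $x_m=b$, since otherwise $\kappa_{m-1}>2$ although $m-1\ge L/4$. Finally, $L<5(k+1)$ and $\kappa_L\ge4$ rule out any further copy of $a$. So $x_L=b$ and $\kappa_L=L/k-1\ge5$. Apply (a) to the single pair $(m,L)$ and use $L\le19$. If $a^\top b\le0$, then $\|a-b\|^2\ge2$, and the risk exceeds $1/475$.
\end{proof}

\end{document}
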